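# A Simpler Proof of the Cohort Bound for Collective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bax, Li, Sonmez, and Cataltepe showed how to validate a collective classifier using labeled nodes from the same cohort as the nodes to be classified. Their proof relies on a tail bound for the hypergeometric distribution. We give a short, self-contained proof of their theorem, with the same assumptions and constants, by removing correctly classified nodes one at a time.

## 1 Introduction

Networks carry information about their members. The friends a person chooses and the pages a website links to are evidence about that person or website. Collective classification uses such evidence to predict missing labels [1]. The dependencies that make these predictions possible also make their accuracy hard to certify.

Bax, Li, Sonmez, and Cataltepe [2] address this problem with cohorts. They withhold a cohort, validate the resulting classifier, and add its rate of disagreement with the classifier that uses the whole network. (For more on this strategy and its history, refer to [3].) The substantial step in their proof is a cited inequality of Hoeffding [4] and Chvátal [5] for sampling without replacement.

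That inequality has several proofs. Hoeffding compares sampling with and without replacement, Chvátal expands a generating function, and Serfling [6] uses a martingale to get a stronger bound. Each bounds an exponential moment and then optimizes a parameter. Other approaches to such bounds include binomial moments [7, 8], random subsets of the variables [9], and a combinatorial argument that loses a constant factor in the exponent [10]. (For a survey, refer to [11].)

The proof here works with the tail probability itself. Its probabilistic step is a one-draw form of the binomial moment bound of Schmidt, Siegel, and Srinivasan [7] and Linial and Luria [8]. We iterate it as Arratia and Baxendale [12] iterate their size-bias inequality. Our contribution is the observation that each step gains a factor $e^{-2(q^2-x^2)}$, where $q$ is the cohort error rate and $x$ is the error rate allowed in the sample, and that these gains integrate to exactly the required exponent. The proof needs no exponential moments, binomial coefficients, entropy estimates, or optimization, and it relies on no cited result.

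## 2 Results

We first state the bound of [2] (Theorem 1). Then we prove it from a single lemma and recover the version for randomly generated cohorts (Corollary 3).

Let $F$ be the node set of a network, and let $y\in\{0,1\}$ denote a node's label. A *cohort* is a set $C\subset F$ whose labels were revealed independently, with a common probability. Its labeled nodes form the validation set $V$, and the others form the working set $W$. Condition on the sizes $v=|V|\ge1$ and $w=|W|\ge1$. Then $V$ is a uniformly random size-$v$ subset of $C$. We write $Pr_{\{V|W\}}$ for probability over this partition, and $Pr_S$ for a fraction of the nodes in a set $S$.

Let $g^*$ be classification using the whole network. It may depend on the partition in any way. Let $g_\emptyset$ be holdout classification, which predicts the label of each $z\in C$ using only $(F-C)\cup\{z\}$, with the label of $z$ withheld. Call $z$ an *error* if $g_\emptyset\ne y$ at $z$, and *correct* otherwise. Which nodes are errors does not depend on the partition.

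**Theorem 1** (Bax et al. [2]) *Let $d$ be the number of nodes in $W$ at which $g^*\neq g_\emptyset$, and let*

$$\epsilon=Pr_W\{g^*\ne y\}-Pr_V\{g_\emptyset\ne y\}. \tag{1}$$

*Then for $0<\delta\le 1$,*

$$Pr_{\{V|W\}}\left\{\epsilon>\left(1+\frac vw\right)\sqrt{\frac{-\ln\delta}{2v}}+\frac dw\right\}\le\delta. \tag{2}$$

(Equation 2 of [2] displays $d$ as a rate, but its wording and proof use the count, as we do. For $\delta>1$ the square root is not real.)

The lemma is the Hoeffding–Chvátal inequality. All draws are uniform and without replacement.

**Lemma 2** *Let $u$ and $q\le 1$ be real numbers with $0\le u<qv$. If a set of at least $v$ nodes has error rate at least $q$, then $v$ draws from it include at most $u$ errors with probability at most $e^{-2(qv-u)^2/v}$.*

**Proof of Lemma 2.** Let $A_j$ be the event that $j$ draws include at most $u$ errors. Let $P_j$ be the supremum of $Pr\{A_j\}$ over all finite sets with at least $j$ nodes and error rate at least $q$, so $P_0=1$.

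Fix an integer $j>u/q$ and one such set. Given $A_j$, at least $j-u$ of the $j$ draws are correct, so by symmetry the first draw is correct with probability at least $1-u/j$. Unconditionally, the first draw is correct with probability at most $1-q$. When it is, the other $j-1$ draws come from a set whose error rate is still at least $q$. So

$$(1-u/j)\,Pr\{A_j\}\;\le\; Pr\{A_j\wedge\text{first draw is correct}\}\;\le\;(1-q)\,P_{j-1}. \tag{3}$$

The function $(1-x)e^{2x^2}$ is decreasing, since its derivative is $-(1-2x)^2e^{2x^2}$. Take the supremum in Inequality 3, and compare the values of this function at $u/j$ and $q$:

$$P_j\;\le\;\frac{1-q}{1-u/j}\,P_{j-1}\;\le\; e^{-2(q^2-u^2/j^2)}\,P_{j-1}. \tag{4}$$

Apply this for $j=v,v-1,\ldots$ as long as $j>u/q$, and bound the remaining probability by 1. Then $P_v\le e^{-2s}$, where

$$s=\sum_{u/q<j\le v}\left(q^2-\frac{u^2}{j^2}\right)\;\ge\;\int_{u/q}^{v}\left(q^2-\frac{u^2}{x^2}\right)dx\;=\;\frac{(qv-u)^2}{v}. \tag{5}$$

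The inequality holds because the integrand is nonnegative and nondecreasing for $x>u/q$. The equality holds because the integrand is the derivative of $(qx-u)^2/x$, which tends to 0 as $x\to u/q$, including when $u=0$. $\square$

**Proof of Theorem 1.** The case $\delta=1$ is trivial, so assume $t=\sqrt{-\ln\delta/(2v)}>0$. Let $r_V$, $r_W$, and $q$ be the error rates of $g_\emptyset$ over $V$, $W$, and $C$. Then $q$ is a constant, and $vr_V+wr_W=(v+w)q$. Wherever $g^*$ is wrong, $g_\emptyset$ is also wrong or disagrees with $g^*$. So, as in [2],

$$\epsilon-\frac dw\;\le\; r_W-r_V\;=\;\left(1+\frac vw\right)(q-r_V). \tag{6}$$

Thus the event in Inequality 2 implies $q-r_V>t$, which means that $V$ contains fewer than $u=v(q-t)$ errors. If $u<0$, this is impossible. Otherwise, Lemma 2 bounds its probability by $e^{-2vt^2}=\delta$. $\square$

The proof uses the labeling process only to make the partition uniform. So it also covers cohorts that are split uniformly into sets of prescribed sizes, which is Corollary 4 of [2]. The next statement is Corollary 5 of [2].

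**Corollary 3** *Suppose that, given $F-C$, the $v+w$ cohort nodes are drawn i.i.d., each with its data, its label, and its links to $F-C$. Let the first $v$ form $V$ and the rest form $W$. Then Inequality 2 holds with probability taken over these draws.*

**Proof of Corollary 3.** Given $F-C$, whether a node is an error depends only on its own draw, so the error indicators are i.i.d. Condition also on their sum. Then $q$ is fixed and all placements of the errors are equally likely, just as when a fixed cohort is put in random order. So the proof of Theorem 1 bounds the conditional failure probability by $\delta$. Average over the conditioning. $\square$

## 3 Analysis, Application Requirements, and Extensions

Here we compare the proof with earlier ones, note what it assumes, and show how it yields a tighter bound. Nothing in this section is needed for Theorem 1.

A comparison has to include the proof of the tail bound. If $g^*=g_\emptyset$, then Inequality 6 is an equality, and Theorem 1 is equivalent to that bound. The shortest earlier complete route we know combines [4] and [5]. With $X$ the number of correct draws and $p=1-q$, it has four steps:

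1. Expand $e^{\lambda X}$ over subsets of the draws, bound the expectation of each term, and sum again to get $Ee^{\lambda X}\le(1-p+pe^\lambda)^v$ for $\lambda\ge0$.
2. Prove Hoeffding's lemma, $\ln(1-p+pe^\lambda)\le p\lambda+\lambda^2/8$, by bounding a second derivative and applying Taylor's theorem.
3. Apply Markov's inequality to $e^{\lambda X}$.
4. Optimize over $\lambda$.

Our proof conditions on one draw, takes one first derivative, and compares a sum with an integral. It has no transform to introduce and undo, and no parameter to choose. Both proofs get their constant from $4x(1-x)\le1$.

The binomial moment route is the closest to ours. With $k=\lceil v-u/q\rceil$, the ratios in Inequality 4 multiply to $p^k\binom vk/\binom{v-u}{k}$, which is the bound of [7]. Linial and Luria [8] convert such an expression to a relative entropy bound using entropy estimates for binomial coefficients. Pinsker's inequality is then needed to reach $e^{-2vt^2}$. Inequalities 4 and 5 replace both steps, and they need no integrality assumption on $u$ or $u/q$.

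The requirements for applying the bound are those of [2]. The cohort must be identified without regard to which of its nodes are labeled, the partition must be uniform given its sizes, and holdout predictions must not depend on the partition.

Bax et al. point out that the range of their bound grows with $v$ once $v>w$, and that this is an artifact of the tail bound they use. Serfling's inequality [6] removes the artifact. Our argument also proves Serfling's inequality for this setting, without a martingale, if we keep track of how each removal raises the error rate.

**Proposition 4** *Theorem 1 holds with $(1+\frac vw)\sqrt{\frac{-\ln\delta}{2v}}$ replaced by*

$$\sqrt{\left(\frac1v+\frac1w\right)\left(1+\frac1w\right)\frac{-\ln\delta}{2}}. \tag{7}$$

**Proof of Proposition 4.** Assume $\delta<1$. Let $n=v+w$, and let $m=qn$ be the number of errors in $C$. Set $t=\sqrt{-(w+1)\ln\delta/(2vn)}$ and $u=v(q-t)$, so that Expression 7 equals $(1+v/w)t$. By Inequality 6, it suffices to show that $V$ has at most $u$ errors with probability at most $\delta$. We may assume $u\ge\max(0,m-w)$, since otherwise that event is empty.

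Let $a=uw/(m-u)$, so that $u\le a<v$. For integers $j\ge\lfloor a\rfloor$, let $Q_j$ be $Pr\{A_j\}$ for a set of $j+w$ nodes with exactly $m$ errors. For $j>a$ we have $u/j<m/(j+w)$. The reasoning for Inequalities 3 and 4, with error rate $m/(j+w)$, gives

$$Q_j\le e^{-2\phi(j)}Q_{j-1},\qquad\text{where }\ \phi(x)=\frac{m^2}{(x+w)^2}-\frac{u^2}{x^2}. \tag{8}$$

For $x>a$, the function $(x+w)^2\phi(x)=m^2-u^2(1+w/x)^2$ is nonnegative and nondecreasing. So

$$\int_{\max(a,j-1)}^{j}\phi(x)\,dx\;\le\;(j+w)^2\phi(j)\int_{j-1}^{j}\frac{dx}{(x+w)^2}\;=\;\frac{j+w}{j+w-1}\,\phi(j)\;\le\;\frac{w+1}{w}\,\phi(j). \tag{9}$$

Also, $\phi$ is the derivative of

$$\frac{u^2}{x}+\frac{(m-u)^2}{w}-\frac{m^2}{x+w}=\frac{(mx-u(x+w))^2}{wx(x+w)}, \tag{10}$$

which tends to 0 as $x\to a$ and equals $nvt^2/w$ at $x=v$. Iterating Inequality 8 and summing Inequality 9 over $a<j\le v$ gives $Q_v\le e^{-2nvt^2/(w+1)}=\delta$. $\square$

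Expression 7 is the original range multiplied by $\sqrt{(w+1)/(v+w)}\le1$, and it decreases as $v$ increases.
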